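# A Sharp Complexity Threshold for Dependency Stochastic Boolean Satisfiability with XOR Constraints and Fair Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dependency Stochastic Boolean Satisfiability* (DSSAT) combines the randomized quantifiers of SSAT with the Henkin quantifiers of DQBF, and it inherits NEXPTIME-hardness from the latter. We study the fragment in which the matrix is a conjunction of XOR constraints and every random variable is a fair coin. Both parent problems are solvable in polynomial time on this fragment. We show that DSSAT has a sharp threshold there. The optimal satisfying probability never lies strictly between $1/2$ and $1$, and whether it equals $1$, equals $1/2$, or is smaller can be decided in polynomial time. In contrast, for every fixed $0<\varepsilon<1/4$, it is NEXPTIME-hard to distinguish a probability of at least $1/2-\varepsilon$ from one of at most $\varepsilon$, even with at most three variables per constraint. Hence the best constant additive error attainable in deterministic polynomial time is exactly $1/4$, without any complexity assumption. The same threshold holds for approximate partial designs with uniform inputs, an affine specification, XOR gates, and black boxes that read primary inputs.

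## 1 Introduction

Extensions of Boolean satisfiability gain expressive power from new kinds of quantifiers. Stochastic Boolean satisfiability (SSAT) adds randomized quantifiers and is PSPACE-complete (Papadimitriou 1985). Dependency quantified Boolean formulas (DQBF) let each existential variable name the variables it may observe, and their satisfiability problem is NEXPTIME-complete (Peterson, Reif, and Azhar 2001). Lee and Jiang (2021) combined the two features in *dependency SSAT* (DSSAT). They proved it NEXPTIME-complete and used it to model partial circuit designs and decentralized planning.

Their hardness proof replaces the universal variables of a DQBF by fair coins and asks for satisfying probability $1$. It therefore gives no information about fragments on which DQBF is easy. Restricted forms of DQBF have received considerable attention (Scholl et al. 2019; Fung and Tan 2023; Cheng et al. 2025), but in stochastic terms these studies also concern probability $1$.

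A natural test case is an *affine* matrix, that is, a system of linear equations over $\mathbb F_2$. Such systems stay tractable under ordinary quantification and under counting (Schaefer 1978; Creignou and Hermann 1996). Affine DQBF is solved by linear algebra. So is affine SSAT with fair coins: row operations confine the innermost variable to at most one equation, and that equation can be deleted, at the cost of a factor $1/2$ if the variable is random. We ask how much of this tractability survives when the two kinds of quantifiers occur together.

It survives exactly down to probability $1/2$. Below that value, a fixed system of linear equations is as hard as unrestricted DSSAT, even when the answer is promised to be close to $1/2$ or close to $0$.

Two earlier lines of work are closest to ours. The first is index coding (Bar-Yossef et al. 2011), together with guessing games (Riis 2007). If every constraint equates an existential variable with a coin, the optimal probability is the density of a largest set of non-confusable words. Theorem 1.3 of Alon et al. (2008) yields such instances with probability above $1/8$ on which affine Skolem functions do arbitrarily badly. Thus the advantage of nonlinear Skolem functions is known. The published hardness results that we know for these problems (for example, Peeters 1996; Langberg and Sprintson 2011) start from graph coloring and do not reach beyond NP.

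The second line is the inapproximability of linear equations (Håstad 2001), whose scaled-up form gives NEXPTIME-hardness for XOR games (Cleve et al. 2004). There the verifier performs a general computation on its coins to choose the questions and the required parity. An affine DSSAT formula has no such computation. Each existential variable sees a fixed subset of the coins, and the equations are linear in the coins and the answers jointly.

Our reduction uses three known ideas. It starts from the probabilistically checkable proofs of Ben-Sasson and Viola (2014). It uses the Hamming-code strategy for Ebert's hat puzzle (Ebert, Merkle, and Vollmer 2003). It also decodes low-rank moment matrices into a few Boolean points, in the manner of Khot and Saket (2014) and Guruswami, Ren, and Tang (2026). The new step is to apply these tools to the discrete derivatives of Skolem functions, so that linear equations force those derivatives to carry out a nonlinear computation on the coins.

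For affine matrices and fair coins, our results are:

- a polynomial-time algorithm for all thresholds of at least $1/2$ (Section 4.1);
- NEXPTIME-hardness of distinguishing $1/2-\varepsilon$ from $\varepsilon$, for every fixed $0<\varepsilon<1/4$ (Sections 4.2–4.5);
- consequences for
  - fixed thresholds and approximation (Section 4.6), and
  - approximate partial designs built from XOR gates (Section 5).

## 2 Preliminaries

We identify Boolean values with $\mathbb F_2$ and write $[t]=\{1,\dots,t\}$. The vector $e_d$ has a single $1$, in position $d$. Hardness refers to deterministic polynomial-time many-one reductions.

### 2.1 Dependency Stochastic Boolean Satisfiability

All DSSAT formulas in this paper have the form

$$\Phi=\mathsf R^{1/2}x_1,\dots,\mathsf R^{1/2}x_N,\ \exists y_1(D_1),\dots,\exists y_{N'}(D_{N'}).\ \phi .$$

The variables $x_d$ are independent uniform bits, called *coins*. We identify a coin with its index. A *Skolem function* for $y_v$ is a Boolean function $f_v$ of the coins in the *dependency set* $D_v$. Given Skolem functions, their *success set* $S$ consists of the points $x\in\mathbb F_2^N$ at which the matrix $\phi(x,f(x))$ holds. The *value* $\operatorname{val}(\Phi)$ is the maximum of $\Pr[x\in S]$ over all Skolem functions. Deciding $\operatorname{val}(\Phi)\ge\theta$ is in NEXPTIME (Lee and Jiang 2021, Theorem 1).

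### 2.2 Boolean Polynomials

Polynomials are over $\mathbb F_2$ and are reduced by $v^2=v$ for every variable $v$. Two polynomials are therefore equal when they agree as functions. For a fixed list of variables, $\mathcal P_\Delta$ is the space of polynomials of degree at most $\Delta$. For a tuple $\sigma=(\sigma_1,\dots,\sigma_e)$ of polynomials, put

$$[\sigma]=\prod_{a=1}^e(1+\sigma_a).$$

This is the indicator of $\sigma=0$. The following identities are an algebraic form of the Hamming-code hat strategy.

**Lemma 1.** *Let $P$ be a polynomial and let $\sigma,\kappa$ be $e$-tuples of polynomials. Then*

$$[\sigma+P\kappa]=[\sigma]+P\,\big([\sigma+\kappa]+[\sigma]\big). \tag{1}$$

*If $g:\mathbb F_2^e\to\mathbb F_2$ has degree less than $e$, then*

$$\sum_{\alpha\in\mathbb F_2^e}g(\alpha)\,[\sigma+P(\alpha+\kappa)]=P\,g(\sigma+\kappa). \tag{2}$$

*Proof.* Identity (1) is checked at $P=0$ and $P=1$. In (2), if $P=1$, only $\alpha=\sigma+\kappa$ contributes. If $P=0$, the left side is $[\sigma]\sum_\alpha g(\alpha)$, which vanishes because $\deg g<e$. ∎

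The next lemma is a variant of the moment-matrix decodings cited in the introduction. The *rank* of a linear functional $m$ on $\mathcal P_{2\Delta}$ is the rank of the bilinear form $(g,g')\mapsto m(gg')$ on $\mathcal P_\Delta$.

**Lemma 2.** *If $m$ has rank at most $L\le\Delta$, there is a set $Z$ of at most $L$ Boolean points such that $m(g)=\sum_{z\in Z}g(z)$ for all $g\in\mathcal P_{2(\Delta-L)}$.*

*Proof.* We use induction on $L$. A functional of rank $0$ is zero, because every monomial in $\mathcal P_{2\Delta}$ is a product of two monomials in $\mathcal P_\Delta$.

Let $L\ge1$. For a variable $v$, define $m_1(g)=m(vg)$ and $m_0(g)=m((1+v)g)$ on $\mathcal P_{2\Delta-2}$. The subspaces $v\mathcal P_{\Delta-1}$ and $(1+v)\mathcal P_{\Delta-1}$ are orthogonal for the form of $m$. The restrictions of the form to them have the ranks of $m_1$ and $m_0$. These two ranks therefore sum to at most $L$.

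If both are positive for some $v$, both are at most $L-1$. Apply the induction hypothesis to each, use $m=m_0+m_1$, and cancel repeated points.

Otherwise, every $v$ has a bit $z_v$ such that $m(vg)=z_v\,m(g)$ on $\mathcal P_{2\Delta-2}$. Removing the variables of a monomial one at a time gives $m(g)=m(1)\,g(z)$ on $\mathcal P_{2\Delta-1}$. ∎

A multiset $H$ in an $\mathbb F_2$-vector space is *$\beta$-biased* if $|\mathbb E_{h\in H}(-1)^{\chi(h)}|\le\beta$ for every nonzero linear form $\chi$. For fixed $\beta>0$, such a multiset can be constructed in time polynomial in the dimension (Naor and Naor 1993). Expanding an indicator in characters shows that

$$\Pr_{h\in H}[h\in W]\le 2^{-c}+\beta\quad\text{for every affine subspace $W$ of codimension $c$.} \tag{3}$$

### 2.3 Proofs with Projection Queries

A map between Boolean cubes is a *projection* if each output bit is a constant, an input bit, or a negated input bit. We use the following form of the main theorem of Ben-Sasson and Viola (2014).

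**Fact 1.** *For every language $\mathcal L$ in NEXPTIME, a polynomial-time algorithm maps each input $w$ to projections $\iota_1,\dots,\iota_\ell:\mathbb F_2^r\to\mathbb F_2^{r'}$ and a circuit $\mathrm{Post}$ with the following properties. Say that $\pi:\mathbb F_2^{r'}\to\mathbb F_2$ is accepted at $s$ if $\mathrm{Post}(\pi(\iota_1(s)),\dots,\pi(\iota_\ell(s)))=1$.*

- *If $w\in\mathcal L$, some $\pi$ is accepted at every $s$.*
- *If $w\notin\mathcal L$, every $\pi$ is accepted at no more than half of the points $s$.*

## 3 Affine DSSAT Formulation

A DSSAT formula with fair coins is *affine* if its matrix is a system of linear equations over $\mathbb F_2$. We write the system in terms of its columns:

$$c+\sum_d x_dA_d+\sum_v y_vB_v=0. \tag{4}$$

The Skolem functions remain arbitrary. Substituting them in the left side of (4) gives the *residual* $R(x)$, whose zero set is the success set $S$.

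For each coin $d$, define the affine subspace

$$W_d=A_d+\operatorname{span}\{B_v: d\in D_v\}.$$

Flipping $x_d$ can change $y_v$ only if $d\in D_v$. Hence all Skolem functions satisfy

$$R(x)+R(x+e_d)\in W_d\qquad\text{for all }x\text{ and }d. \tag{5}$$

Conversely, any choice of one vector from each $W_d$ is realized by affine Skolem functions. This is the counterpart of the minrank construction in index coding (Bar-Yossef et al. 2011).

**Lemma 3.** *Suppose (4) has a solution, and let $u_d\in W_d$ for every $d$. Then one can compute in polynomial time affine Skolem functions with satisfying probability $2^{-\dim\operatorname{span}\{u_d\}}$.*

*Proof.* Let $(x^\circ,y^\circ)$ solve (4), and write $u_d=A_d+\sum_{v:\,d\in D_v}\mu_{dv}B_v$. Set

$$f_v(x)=y_v^\circ+\sum_{d\in D_v}\mu_{dv}(x_d+x_d^\circ).$$

Then $R(x)=\sum_d(x_d+x_d^\circ)u_d$, which is uniformly distributed on the span of the $u_d$. ∎

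## 4 Affine DSSAT Complexity

### 4.1 Thresholds of at Least One Half

**Theorem 1.** *The value of an affine DSSAT formula with fair coins is either $1$ or at most $1/2$. One can decide in polynomial time whether it is $1$, exactly $1/2$, or less than $1/2$. In the first two cases, optimal Skolem functions can be chosen affine and computed in polynomial time.*

*Proof.* If (4) has no solution, the value is $0$. Assume that it has one, and call a coin $d$ *active* if $0\notin W_d$. If no coin is active, Lemma 3 with all $u_d=0$ gives value $1$.

Suppose some coin is active. For every active $d$, (5) shows that $S$ contains at most one point of each pair $\{x,x+e_d\}$. So the value is at most $1/2$. We claim that it equals $1/2$ if and only if the spaces $W_d$ of the active coins have a common point.

The "if" direction: apply Lemma 3 with the common point for the active coins and $0$ for the others.

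The "only if" direction: if $S$ has density $1/2$, it contains exactly one point of each of the pairs above. Take any $x\notin S$. Then $R(x+e_d)=0$ for every active $d$, so $R(x)$ is a common point by (5).

All these conditions can be tested by Gaussian elimination. ∎

Just below $1/2$, affine Skolem functions are no longer sufficient.

**Example 1.** Take coins $x_\alpha$ for $\alpha\in\mathbb F_2^k$, where $k\ge2$, and a permutation $s$ of $\mathbb F_2^k$ without fixed points. For each unordered pair $\{\alpha,\alpha'\}$, let $y_{\alpha\alpha'}$ see all coins except $x_\alpha$ and $x_{\alpha'}$. The equations are

$$x_{s(\alpha)}+\sum_{\alpha'\ne\alpha}y_{\alpha\alpha'}=0\qquad(\alpha\in\mathbb F_2^k).$$

Every vector in $W_\alpha$ has odd weight and is zero in position $\alpha$. All coins are thus active and the spaces have no common point, so the value is below $1/2$. Affine Skolem functions achieve either $0$ or a power of $1/2$, hence at most $1/4$.

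Now put $P=\sum_\alpha x_\alpha$ and $\sigma=\sum_\alpha x_\alpha\alpha$. The polynomial $g_\alpha=[\sigma+P\alpha]+x_{s(\alpha)}$ does not involve $x_\alpha$, and $\sum_\alpha g_\alpha=0$ by (2). For each monomial, pair up the indices $\alpha$ for which it occurs in $g_\alpha$, and add it to $y_{\alpha\alpha'}$ for each pair. The residual becomes $R_\alpha=[\sigma+P\alpha]$. It vanishes whenever $P=0$ and $\sigma\neq0$, which has probability $1/2-2^{-k-1}$.

### 4.2 Thresholds Below One Half

**Theorem 2.** *Fix $0<\varepsilon<1/4$. Given an affine DSSAT formula $\Phi$ with fair coins, it is NEXPTIME-hard to distinguish $\operatorname{val}(\Phi)\ge1/2-\varepsilon$ from $\operatorname{val}(\Phi)\le\varepsilon$. This holds even if each equation has at most three variables.*

The proof occupies Sections 4.3–4.5. Fix a language $\mathcal L$ in NEXPTIME and an input $w$ of length $n$. We may assume that $n$ is sufficiently large.

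We write down polynomial equations of constant degree and replace each monomial by a new existential variable. The result is affine, but nothing obliges the new variables to behave like products. Soundness is recovered in three steps.

1. One family of equations forces a typical discrete derivative of the Skolem functions to be a sum of a few genuine satisfying assignments (Lemma 6).
2. If $w\notin\mathcal L$, these assignments can react to only a few of the coins (Lemmas 7 and 8).
3. A second family of equations is rarely satisfied when the derivatives react so little (Lemma 9).

### 4.3 A Robust Source Formula

We first put Fact 1 into DSSAT form. The matrices in this subsection are not affine.

**Lemma 4.** *One can compute in polynomial time a DSSAT formula $\Psi_0$, with a circuit as its matrix, whose value is $1$ if $w\in\mathcal L$ and at most $2^{-n}$ otherwise.*

*Proof.* We begin with a way to copy a Skolem function. Let $y^0$ depend on the coins $s_1,\dots,s_e$, and let $a_1,\dots,a_e$ be literals of $e$ other distinct coins. For $p\in[e]$, add a variable $y^p$ that depends on $(a_1,\dots,a_p,s_{p+1},\dots,s_e)$, and add the constraint

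$$(s_p\equiv a_p)\Rightarrow(y^{p-1}\equiv y^p).$$

View all these Skolem functions as functions on $\mathbb F_2^e$. If they are equal, the constraints always hold. If each constraint fails with probability at most $\delta$, consecutive functions differ on at most a $2\delta$ fraction of arguments. The first and last then differ on at most a $2e\delta$ fraction. We call $y^e$ a *copy of $y^0$ at $a$*.

Apply Fact 1. Regard $\iota_i$ as an injective map on the $r_i$ input bits that it uses, and let $I_i$ be its image. Order the queries so that $r_1\le\dots\le r_\ell$. Take coins $s\in\mathbb F_2^r$, let $y_i$ depend on the bits used by $\iota_i$, and require $\mathrm{Post}(y_1,\dots,y_\ell)=1$.

Put $\gamma=1/(4\ell^2)$, and call a pair $i<i'$ *heavy* if $|I_i\cap I_{i'}|\ge\gamma|I_{i'}|$. This can be tested by linear algebra. For each heavy pair, consider the system $\iota_i(a)=\iota_{i'}(a')$. Each nontrivial equation either fixes one bit or links a bit of $a$ to a bit of $a'$. Every bit occurs in some equation. The system has $2^f$ solutions, where $f$ counts the connected components of the links that contain no fixed bit.

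Choose one linking equation in each of these $f$ components. Realize $a$ and $a'$ by fresh coins, except that each chosen equation is imposed by using a single coin, negated if necessary, for its two bits. Each of $a$ and $a'$ is then a tuple of literals of distinct coins. Each solution of the system occurs with probability

$$2^{-(r_i+r_{i'}-f)}\ge\gamma\,2^{-r_i}\ge\gamma/|I_{i'}|.$$

Add a copy of $y_i$ at $a$ and a copy of $y_{i'}$ at $a'$. Require them to agree whenever $\iota_i(a)=\iota_{i'}(a')$.

If $w\in\mathcal L$, the functions $\pi\circ\iota_i$ satisfy all constraints at every point.

Conversely, suppose some Skolem functions fail with probability at most $\delta=\gamma^2/(4r+1)$. View the function $f_i$ of $y_i$ as a function on $I_i$. For a heavy pair, $f_i$ and $f_{i'}$ disagree on at most

$$(4r+1)\,\delta\,|I_{i'}|/\gamma=\gamma|I_{i'}|$$

common points. The same bound holds trivially for the other pairs $i<i'$. Define $\pi$ at each queried point by the first $f_i$ whose domain contains it. With probability at least $1-\ell^2\gamma=3/4$, all $y_i$ agree with $\pi$. So $\pi$ is accepted with probability at least $3/4-\delta>1/2$, and $w\in\mathcal L$.

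Let $\Psi_0$ be the conjunction of $\lceil n/\delta\rceil$ instances of this formula on disjoint variables. Values multiply under this operation, which proves the lemma. ∎

We need the low value to persist when most coins are fixed by an adversary.

**Lemma 5.** *One can compute in polynomial time a DSSAT formula $\Psi$ with $M\ge n$ coins, whose matrix is a system of equations of degree at most two, such that:*

- *if $w\in\mathcal L$, then $\operatorname{val}(\Psi)=1$;*
- *if $w\notin\mathcal L$, then every formula obtained by fixing some coins, while leaving more than $M/n$ of them free, has value at most $2^{-n}$.*

*Proof.* By adding unused coins, assume that $\Psi_0$ has $\nu\ge n$ coins, where $\nu$ is a power of two. Put $M=\nu^3$. Take a pairwise independent family of $M^2$ maps $[M]\to[\nu]$, such as the truncated affine maps of the field of order $M$.

Each map partitions the $M$ coins into $\nu$ classes. For each map, include an instance of $\Psi_0$ with fresh existential variables. Its $i$th coin is replaced by the parity of class $i$, and its dependency sets become the corresponding unions of classes. If $w\in\mathcal L$, the conjunction has value $1$.

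Let $w\notin\mathcal L$, and let $F$ be the set of free coins, so that $|F|>\nu^2$. By Chebyshev's inequality, a given class of a random map misses $F$ with probability at most $\nu/|F|$. Hence, for some map, every class meets $F$. Select one free coin in each of its classes and condition on all other coins. Any Skolem functions now induce Skolem functions for $\Psi_0$, so they succeed with probability at most $2^{-n}$.

Finally, express the circuit by quadratic equations, using for each gate an existential variable that depends on all coins. This preserves both properties. ∎

### 4.4 The Reduction

**Constants.** The following numbers depend only on $\varepsilon$ and are chosen in the order listed.

1. Choose $b$ with $1/(b+1)\le\varepsilon/4$, and then $k\ge1$ with $b2^{-k}\le\varepsilon$. Put $\mathcal J=(\mathbb F_2^k)^b$ and $J=|\mathcal J|$.
2. For $u\ge3$, put $b'=\lfloor\varepsilon4^u/J\rfloor$ and $\eta=\exp(-b'(u-2)4^{-u}/2)$. Since $\eta\to0$ as $u\to\infty$, we can fix $u$ with $J\eta\le\varepsilon/4$.
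3. Put $L=u+3$, $\Delta=2L+k$, and $K=2u(\Delta+1)$.
4. Choose $t$ with $J^2L/t\le\varepsilon/4$.

**Coins.** The coins are indexed by

$$d=(j,\tau,i,c)\in\mathcal J\times[t]\times[M]\times C,$$

where the set $C$ is defined below. Coins with the same $j$ form the *group* $G_j$. Coins with the same $(j,\tau)$ form a *sector*, and coins with the same $(j,\tau,i)$ form a *cell*. Let $P_j$ be the sum of the coins in $G_j$, and let $P=\sum_jP_j$.

**Instances of $\Psi$.** For every $j$ and every sector outside $G_j$, create an instance of $\Psi$ *owned by $j$*. Its $i$th coin is replaced by the parity of the $i$th cell of that sector. Its existential variables are fresh, and their dependency sets are the corresponding unions of cells.

Let $z^j$ list the cell parities and the existential variables of all instances owned by $j$. No entry of $z^j$ depends on a coin of $G_j$. The length of $z^j$ is polynomial in $n$ and depends on neither $j$ nor $C$. From now on, the spaces $\mathcal P_\Delta$ refer to formal variables for the entries of this list. When working with group $j$, we substitute $z^j$ for these variables without further mention.

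Let $H$ be a $2^{-L}$-biased multiset in $\mathcal P_\Delta$ of polynomial size, and put

$$C=\big(H^{2u}\times\mathbb F_2^{2u}\big)^{b'},$$

treating repeated elements of $H$ as distinct. For a coin $d\in G_j$ whose last index is $c=(h^\rho,\alpha^\rho)_{\rho\in[b']}$, define the $2u$-tuples of polynomials

$$\kappa_\rho(d)=\alpha^\rho+h^\rho(z^j).$$

**Equations.** Write $j=(j_1,\dots,j_b)$, and define two kinds of *syndromes*:

$$\sigma^\rho=\sum_{j\in\mathcal J}P_j\,j_\rho\quad(\rho\in[b]),\qquad\quad \sigma^{j,\rho}=\sum_{d\in G_j}x_d\,\kappa_\rho(d)\quad(j\in\mathcal J,\ \rho\in[b']).$$

Let $\omega$ range over all monomials of degree at most $K$ in the coins and existential variables, including $\omega=1$. Let $q=0$ range over the equations of all instances of $\Psi$. The polynomial system is

$$P\,\omega=0,\qquad q\,\omega=0,\qquad[\sigma^\rho]=0,\qquad[\sigma^{j,\rho}]=0. \tag{6}$$

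It says that the total parity is even, all instances of $\Psi$ hold, and no syndrome is zero. All its equations have degree at most $K+2$.

**Linearization.** For a monomial $\omega$, let $\operatorname{dep}(\omega)$ consist of the coins in $\omega$ together with the dependency sets of its existential variables. For each monomial $\omega$ of degree at most $K+2$, other than $1$ and the single coins, introduce an existential variable $y_\omega$ with dependency set $\operatorname{dep}(\omega)$. Expand (6) and replace each such $\omega$ by $y_\omega$.

The result is the affine formula $\Phi$. There are polynomially many variables and the degrees are constant, so $\Phi$ is computable in polynomial time.

**Completeness.** Let $w\in\mathcal L$. Use Skolem functions of value $1$ in every instance of $\Psi$, and give each $y_\omega$ the resulting value of $\omega$. Then $\Phi$ holds whenever $P=0$ and no syndrome is zero.

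The vectors $(1,j_\rho)$ span $\mathbb F_2^{k+1}$. Hence $\Pr[P=0,\ \sigma^\rho=0]=2^{-k}/2$.

Fixing the coins outside $G_j$ fixes $z^j$. The vectors $(1,\kappa_\rho(d))$ with $d\in G_j$ then span $\mathbb F_2^{2u+1}$, because $\alpha^\rho$ takes every value. Hence $\Pr[P=0,\ \sigma^{j,\rho}=0]=4^{-u}/2$. Therefore

$$\operatorname{val}(\Phi)\ge\tfrac12\big(1-b2^{-k}-Jb'4^{-u}\big)\ge\tfrac12-\varepsilon .$$

### 4.5 Soundness

Assume $w\notin\mathcal L$. Fix arbitrary Skolem functions for $\Phi$, with success set $S$.

Each point $x$ defines a linear functional $E_x$ on the polynomials of degree at most $K+2$. It sends $1$ to $1$, each coin to its value in $x$, and each other monomial $\omega$ to the value of $y_\omega$ at $x$.

Call a polynomial *free of $d$* if none of its monomials $\omega$ has $d\in\operatorname{dep}(\omega)$. Such polynomials are closed under sums and products, and

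$$E_x(g)=E_{x+e_d}(g)\qquad\text{if $g$ is free of $d$.} \tag{7}$$

For $x\in S$, every polynomial $g$ of degree at most $K$, and every syndrome $\sigma$, the equations of $\Phi$ give

$$E_x(Pg)=E_x(qg)=E_x([\sigma])=0. \tag{8}$$

Let $d\in G_j$. The terms containing $x_d$ cancel in $\sigma^\rho+Pj_\rho$ and in $\sigma^{j,\rho}+P\kappa_\rho(d)$, so both tuples are free of $d$. Combining (1), (7), and (8), we obtain

$$E_{x+e_d}\big([\sigma^\rho+Pj_\rho]\big)=0\quad\text{and}\quad E_{x+e_d}\big([\sigma^{j,\rho}+P\kappa_\rho(d)]\big)=0\qquad\text{for }x\in S, \tag{9}$$

where $\rho$ ranges over $[b]$ and $[b']$, respectively.

For $d\in G_j$, define the *derivative* $m_{d,x}$ on the polynomials $g\in\mathcal P_{2\Delta}$ in $z^j$ by

$$m_{d,x}(g)=E_x(x_dg)+E_{x+e_d}(x_dg).$$

Note that $m_{d,x}=m_{d,x+e_d}$. Since $(P+x_d)g$ is free of $d$, equations (7) and (8) give

$$m_{d,x}(g)=E_{x+e_d}(Pg)\qquad\text{for }x\in S. \tag{10}$$

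Call $m_{d,x}$ *sparse* if there is a set $Z$ of at most $L$ assignments to $z^j$, each satisfying the matrices of all instances owned by $j$, such that

$$m_{d,x}(g)=\sum_{z\in Z}g(z)\qquad\text{whenever }\deg g\le2L+2k.$$

For any set $Z$ of at most $L$ assignments, some set $U$ of fewer than $L$ variables distinguishes its members. For $z\in Z$, let $p_z$ be the product of literals that indicates agreement with $z$ on $U$. The polynomials $p_z$ have degree less than $L$ and disjoint supports, and $p_z$ vanishes on $Z\setminus\{z\}$.

**Lemma 6.** *For every $j$, with $x$ and $d\in G_j$ independent and uniform,*

$$\Pr[\,x\in S\text{ and }m_{d,x}\text{ is not sparse}\,]\le\eta .$$

*Proof.* The point $x'=x+e_d$ is uniform and independent of $d$. Fix it, and put

$$\mathcal A=\{d\in G_j: x'+e_d\in S\}.$$

By (10), all $d\in\mathcal A$ have the same derivative, namely $m(g)=E_{x'}(Pg)$. It suffices to show that $m$ is sparse whenever $|\mathcal A|>\eta|G_j|$. So assume this inequality.

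*The rank of $m$ is at most $L$.* Suppose otherwise. Fix $\rho\in[b']$ and write $\sigma=\sigma^{j,\rho}$. For $h\in H^{2u}$ and $\alpha\in\mathbb F_2^{2u}$, put

$$\pi_h(\alpha)=E_{x'}\big([\sigma+P(\alpha+h)]\big).$$

Define a $u\times u$ matrix $\Gamma$ by

$$\Gamma_{aa'}=\sum_\alpha\pi_h(\alpha)\,\alpha_a\alpha_{u+a'}=E_{x'}\big(P(\sigma_a+h_a)(\sigma_{u+a'}+h_{u+a'})\big).$$

The second equality is (2). The first expression shows that $\pi_h$ equals $1$ at no fewer than $\operatorname{rank}\Gamma$ points.

For $a\in[u]$, consider the linear form on $\mathcal P_\Delta$ given by

$$\psi_a(g)=E_{x'}(P\sigma_ag)+m(h_ag).$$

The map $h_a\mapsto\psi_a$ is affine of rank greater than $L$. Choose $h$ uniformly. By (3), $\psi_a$ takes any given value with probability at most $2^{1-L}$. Hence $\psi_1,\dots,\psi_u$ are linearly dependent with probability at most

$$\sum_{a=1}^u2^{a-1}\cdot2^{1-L}\le1/4 .$$

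Fix $h_1,\dots,h_u$ for which these forms are linearly independent. Column $a'$ of $\Gamma$ is then a fixed vector plus $(\psi_a(h_{u+a'}))_{a\in[u]}$. The columns are independent random vectors, and by (3) each takes any given value with probability at most $\frac98\,2^{-u}$. So the first $u-2$ columns are linearly dependent with probability at most $2^{u-2}\cdot\frac98\,2^{-u}=9/32$.

Thus $\operatorname{rank}\Gamma\ge u-2$ with probability at least $\frac34\cdot\frac{23}{32}>\frac12$. It follows that

$$\Pr_{h,\alpha}[\pi_h(\alpha)=1]\ge(u-2)4^{-u}/2 .$$

By (9), a coin in $\mathcal A$ must have $\pi_{h^\rho}(\alpha^\rho)=0$, and this holds for each $\rho$ with its own function $\pi$. For a uniform coin of $G_j$, the $b'$ pairs $(h^\rho,\alpha^\rho)$ are independent and uniform. Therefore

$$|\mathcal A|/|G_j|\le\big(1-(u-2)4^{-u}/2\big)^{b'}\le\eta,$$

a contradiction.

*The decoded points satisfy the matrices.* Lemma 2 gives a set $Z$ of at most $L$ points that represents $m$ up to degree $2(\Delta-L)=2L+2k$. For large $n$ we have $\eta|G_j|\ge1$, so $\mathcal A$ contains two distinct coins $d$ and $d'$.

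Let $z\in Z$, and let $q=0$ be an equation of an instance owned by $j$. The polynomial $x_dqp_z$ is free of $d'$. By (7) and (8),

$$q(z)=m(qp_z)=E_{x'}(x_dqp_z)+E_{x'+e_d}(x_dqp_z)=E_{x'+e_{d'}}(x_dqp_z)+E_{x'+e_d}(x_dqp_z)=0 .$$

Hence $m$ is sparse. ∎

Next we extract Skolem functions for $\Psi$ from the derivatives. Fix $d\in G_j$. Let $p$ be a product of fewer than $L$ literals in the variables $z^j$. Let $T(p)$ be the union of the sectors whose instances contain these variables.

Consider a sector outside $G_j\cup T(p)$, and a variable $v$ of the instance that $j$ owns there. Once the coins in $T(p)$ are fixed, the map $x\mapsto m_{d,x}(pv)$ has the following form.

- If $v$ is existential, the map depends only on the dependency set of $v$. Indeed, the monomials of $x_dpv$ depend only on that set, on $T(p)$, and on $d$. Summing over both values of $x_d$ removes the dependence on $d$.
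- If $v$ is a cell parity, the map is an affine function of the coins of the cell. Indeed, $x_dpv$ is the sum of $x_dp\,x_{d'}$ over the coins $d'$ of the cell, and each summand contributes a function of $x_{d'}$ alone.

Call the cell *live* for $(d,p,x)$ if this affine function is not constant. For given $d$ and $p$, liveness depends only on the restriction of $x$ to $T(p)$.

Call $(d,x)$ *exceptional* if, for some such $p$ and some such sector, more than $M/n$ cells of the sector are live and the assignment $v\mapsto m_{d,x}(pv)$ satisfies the matrix of $\Psi$.

**Lemma 7.** *For every $d$, we have $\Pr_x[(d,x)\text{ is exceptional}]\le n^{O(1)}2^{-n}$.*

*Proof.* Fix $p$, a sector, and the coins in $T(p)$. Suppose more than $M/n$ cells of the sector are live. In each live cell, select a coin on which the affine function depends, and condition on all unselected coins.

The values $m_{d,x}(pv)$ of the live cells are now independent fair bits, and those of the other cells are constants. The value given to each existential variable depends only on the bits of the cells in its dependency set. We have thus obtained Skolem functions for a restriction of $\Psi$ with more than $M/n$ free coins. By Lemma 5, they succeed with probability at most $2^{-n}$.

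Since $L$ is constant, there are polynomially many choices of $p$ and the sector. A union bound completes the proof. ∎

Call $(d,x)$ *good* if $m_{d,x}$ is sparse and $(d,x)$ is not exceptional. For every good pair, fix a set $Z$ and polynomials $p_z$ as above. Let $X(d,x)$ be the union, over $z\in Z$, of $T(p_z)$ and the cells that are live for $(d,p_z,x)$. This set is disjoint from the group of $d$.

**Lemma 8.** *Let $d\in G_j$, and let $(d,x)$ be good.*

1. *The set $X(d,x)$ contains at most a fraction $L/t+L/n$ of each group.*
2. *Suppose $(d,\tilde x)$ is also good, and $x$ and $\tilde x$ agree on $X(d,x)\cup X(d,\tilde x)$. Then $m_{d,x}(g)=m_{d,\tilde x}(g)$ for every polynomial $g$ of degree at most $k$ in the cell parities outside $G_j$.*

*Proof.* The sets $T(p_z)$ all coincide and consist of fewer than $L$ sectors. For $z\in Z$ and every variable $v$, we have $m_{d,x}(p_zv)=z_v$, and $z$ satisfies the matrix of every instance owned by $j$. Since $(d,x)$ is not exceptional, each remaining sector has at most $M/n$ live cells for each $z$. This proves the first claim.

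For the second claim, let $\tilde Z$ be the set fixed for $(d,\tilde x)$. The two points agree on $T(p_z)$ and on the live cells. Hence, for every $z\in Z$ and every cell parity $v$,

$$m_{d,\tilde x}(p_z)=m_{d,x}(p_z)=1,\qquad m_{d,\tilde x}(p_zv)=m_{d,x}(p_zv)=z_v. \tag{11}$$

By the first equation, $\tilde Z$ meets the support of every $p_z$. These supports are disjoint, so $|\tilde Z|\ge|Z|$. By symmetry the two sizes are equal.

Thus $\tilde Z$ consists of exactly one point $\tilde z$ from the support of each $p_z$. By the second equation in (11), $\tilde z$ and $z$ assign the same values to all cell parities. Summing $g$ over $Z$ and over $\tilde Z$ gives the claim. ∎

A *transversal* $\mathbf d=(d_j)_{j\in\mathcal J}$ selects one coin from each group. Call $x$ *regular* for $\mathbf d$ if $x\in S$ and, for every $j$, the pair $(d_j,x)$ is good and $X(d_j,x)$ contains no coin of $\mathbf d$.

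**Lemma 9.** *For every transversal, the regular points have density at most $1/(b+1)$.*

*Proof.* Fix the coins outside $\mathbf d$. This leaves a subcube of dimension $J$. Let $S'$ be its set of regular points, which we may assume nonempty. For every point $x'$, define a vector $\lambda(x')$ by

$$\lambda(x')_{\rho,\alpha}=E_{x'}\big([\sigma^\rho+P\alpha]\big)\qquad(\rho\in[b],\ \alpha\in\mathbb F_2^k).$$

By (1) and (8), $\lambda$ vanishes on $S$.

We claim that $\lambda$ is constant on each translate $S'+e_{d_j}$. Write $[\sigma^\rho+P\alpha]=P_jg+g'$, where $g$ and $g'$ are polynomials of degree at most $k$ in the parities $P_{j'}$ with $j'\ne j$. For $x\in S'$, equation (7) gives

$$\lambda(x+e_{d_j})_{\rho,\alpha}=\lambda(x+e_{d_j})_{\rho,\alpha}+\lambda(x)_{\rho,\alpha}=m_{d_j,x}(g).$$

Each $P_{j'}$ is a sum of cell parities, and points of $S'$ differ only on $\mathbf d$. By Lemma 8, the right side is the same for all $x\in S'$. This proves the claim. Denote the constant value by $\lambda_j$.

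For every $j$ and $\rho$, we have

$$(\lambda_j)_{\rho,j_\rho}=0\qquad\text{and}\qquad\sum_\alpha(\lambda_j)_{\rho,\alpha}=1. \tag{12}$$

The first equation is (9). For the second, (2) with $g=1$ shows that the sum equals $E_{x+e_{d_j}}(P)$, where $x\in S'$. This is $1$ because $P(x)=0$ on $S$.

Suppose the vectors $\lambda_j$ take at most $b$ distinct values. List them as $\lambda^1,\dots,\lambda^b$, allowing repetitions. By the second equation in (12), for each $\rho$ there is $j_\rho\in\mathbb F_2^k$ with $(\lambda^\rho)_{\rho,j_\rho}=1$. For $j=(j_1,\dots,j_b)$, the first equation shows that $\lambda_j$ differs from every $\lambda^\rho$. This is a contradiction.

So there are at least $b+1$ distinct values. The corresponding translates of $S'$ are pairwise disjoint subsets of the subcube, which gives the bound. ∎

*Proof of Theorem 2.* Completeness was shown in Section 4.4. For soundness, choose $x$ and the coins of $\mathbf d$ independently and uniformly. The set $X(d_j,x)$ is determined by $d_j$ and $x$, so it is independent of $d_{j'}$ for $j'\ne j$. Lemmas 6–9 and a union bound give

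$$\Pr[x\in S]\le\frac1{b+1}+J\eta+Jn^{O(1)}2^{-n}+J^2\Big(\frac Lt+\frac Ln\Big)\le\frac{3\varepsilon}4+o(1).$$

This is at most $\varepsilon$ for large $n$.

Finally, split each long equation into equations with at most three variables. The partial sums are new existential variables that depend on all coins, so the value does not change. ∎

### 4.6 Discussion

The two theorems classify all fixed thresholds and determine the best additive approximation.

**Corollary 1.** *Consider affine DSSAT formulas with fair coins.*

1. *For a fixed rational $0<\theta\le1$, deciding $\operatorname{val}(\Phi)\ge\theta$ is in P if $\theta\ge1/2$, and is NEXPTIME-complete if $\theta<1/2$.*
2. *The value can be approximated in deterministic polynomial time with additive error $1/4$. No deterministic polynomial-time algorithm achieves a smaller constant error, or any constant factor.*

*Proof.* The first claim follows from Theorem 1 and from Theorem 2 with $\varepsilon<\min(\theta,1/2-\theta)$. For the second, output $1$ if the value is $1$, and $1/4$ otherwise. A smaller constant error, or a constant factor, would solve the problem of Theorem 2 for sufficiently small $\varepsilon$. This is impossible because $\mathrm P\ne\mathrm{NEXPTIME}$. ∎

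For general DSSAT, Lemma 4 makes the value of a negative instance exponentially small while positive instances keep value $1$. For affine matrices this cannot be done, even if positive instances need only a constant value.

**Proposition 1.** *If an affine DSSAT formula with $N\ge1$ fair coins has value at least $\theta>0$, then some affine Skolem functions achieve at least $\frac12N^{-1/\theta}$.*

*Proof.* Take optimal Skolem functions, and choose $r=\lfloor(\ln N)/\theta\rfloor+1$ independent uniform points $x^1,\dots,x^r$. For a given $d$, the probability that no $x^i+e_d$ lies in $S$ is at most $(1-\theta)^r<1/N$. So the points can be chosen such that every $d$ has an $i$ with $x^i+e_d\in S$. For this $i$, (5) gives $R(x^i)\in W_d$. Lemma 3 now yields probability at least $2^{-r}\ge\frac12N^{-1/\theta}$. ∎

Affine Skolem functions can be guessed and evaluated exactly in polynomial time. Hence a language in NP separates value at least $\theta$ from value below $\frac12N^{-1/\theta}$. Since $\mathrm{NP}\ne\mathrm{NEXPTIME}$, that promise problem is not NEXPTIME-hard.

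## 5 Application: Approximate Partial Design with XOR Gates

In the approximate partial design problem of Lee and Jiang (2021), a circuit contains black boxes. The task is to implement them so that the circuit agrees with a specification on as many inputs as possible.

Call an instance *linear* if its primary inputs are uniform, its specification is an affine map, its known gates are XOR gates, inverters, or constants, and each black box reads only primary inputs. The circuit may have many outputs. The *error rate* of an implementation is the probability that at least one output is wrong. The black boxes may compute arbitrary functions.

**Corollary 2.** *The minimum error rate of a linear partial design is either $0$ or at least $1/2$. If it is at most $1/2$, an optimal implementation can be found in polynomial time. For every fixed $0<\varepsilon<1/4$, it is NEXPTIME-hard to distinguish a minimum error rate of at most $1/2+\varepsilon$ from one of at least $1-\varepsilon$.*

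*Proof.* Each output of a linear design is an affine function of the primary inputs and the black box outputs. Agreement with the specification is therefore a system of the form (4), and Theorem 1 applies.

Conversely, given (4), create a black box with inputs $D_v$ for each $y_v$. Let the circuit output $\sum_vy_vB_v$, and let the specification be $c+\sum_dx_dA_d$. The minimum error rate is $1-\operatorname{val}(\Phi)$, and Theorem 2 applies. ∎

The hard designs consist of one layer of black boxes followed by one layer of parity gates. They contain no faulty gate and no specified nonlinear gate.

## 6 Conclusions and Future Work

We determined the complexity of DSSAT with XOR constraints and fair coins at every fixed threshold. Linear algebra solves the problem at $1/2$ and above. At each positive threshold below $1/2$ it is NEXPTIME-complete, and values near $1/2$ are as hard to tell apart from values near $0$. Both SSAT and DQBF are easy on these matrices, so the hardness comes from the interaction of randomized and Henkin quantifiers.

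Two restrictions are not covered by our reduction. It uses three variables per equation, and we do not know which constant gaps remain NEXPTIME-hard with two, the case related to guessing games. It also uses polynomially many distinct dependency sets, and we leave open the complexity of affine DSSAT when their number is bounded.
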